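\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Low}{\mathrm{Low}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Lbad}{L^{\mathrm{bad}}}
\allowdisplaybreaks

\title{Private Selection on Trust Graphs and the Clique Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In trust graph differential privacy, each of $n$ users must be protected from the coalition of all users who are not its neighbors. We ask how much of the power of a trusted curator survives in this model, for i.i.d.\ data and passive, computationally unbounded coalitions. Let $\omega$ be the largest number of users that are pairwise within distance two.

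We show that every trust graph can emulate every $\eps$-DP curator holding $\omega$ samples, and that for small $\delta$ it cannot emulate a certain curator holding $\omega+1$ samples, in any number of rounds. We then show that the same parameter governs selection among $d$ items when the number of rounds is small. For $\eps\le1$, selection is possible in four rounds if $\log d$ is at most a small constant times $\eps\omega$. It is impossible in $r$ rounds if $\log d\ge 80\,r\omega\log n$ and $\delta\le n^{-50r}$. For any number of rounds and $\delta\le 1/(100n)$, we rule out selection and parity learning with $r\omega$ replaced by $O(\chi)$, where $\chi\le\omega^2$ is the chromatic number of the square of the graph.
\end{abstract}

\section{Introduction}

\emph{Differential privacy} (DP)~\cite{DMNS06} has two classical trust models. In the \emph{central} model a curator sees all the data, and in the \emph{local} model~\cite{KLNRS11} nobody is trusted. For sums, the local model loses a polynomial factor. For \emph{selection}, which asks for a nearly most popular item out of $d$ and underlies the private learning of finite classes, the loss is exponential. A curator needs $O(\log d)$ samples~\cite{MT07}, while a local protocol needs $d^{\Omega(1)}$~\cite{KLNRS11,Ull18}.

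\paragraph{Trust Graph DP.}
Ghazi, Kumar, Manurangsi and Wang~\cite{GKMW25} introduced a family of models between these two. Users are the vertices of a graph $G$, and the joint view of the non-neighbors of each user $v$ must be DP in the input of $v$. They call this \emph{Trust Graph DP} (TGDP). In their robust variant (RTGDP), up to $t_v$ neighbors of $v$ may join the coalition.

Their learning algorithms are built from noisy sums. Their lower bounds set most inputs to zero, and so do not apply to users who sample from a common distribution. This leaves open which trust graphs recover the exponential advantage of the central model. A user of high degree can act as a curator for its neighbors. Can many small, overlapping neighborhoods be combined into a much larger curator?

\paragraph{Our Results.}
Let $G^2$ join users at distance at most two, and let $\omega$ and $\chi$ be its clique number and chromatic number.

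\begin{itemize}
\item \emph{A trust graph is worth a curator of size exactly $\omega$} (Theorem~\ref{thm:exact}). Every $\eps$-DP algorithm on $\omega$ samples can be emulated. Some one-bit $\eps$-DP algorithm on $\omega+1$ samples, over a large domain, cannot be emulated from $n$ i.i.d.\ samples in any number of rounds, provided $\delta\ll\min\{\eps,1\}/n^3$. This extends to RTGDP with no slack in the thresholds $t_v$.

\item \emph{The clique number governs selection in few rounds} (Theorem~\ref{thm:selection}, our main result). Let $\eps\le 1$ and $\delta\le n^{-50r}$. Selection is possible in four rounds when $\log d\le \eps\omega/C$ for an absolute constant $C$, and impossible in $r$ rounds when $\log d\ge80\,r\omega\log n$. For constant $\eps$ and a polylogarithmic number $r\ge4$ of rounds, this determines the largest feasible $\log d$ on every graph, up to a polylogarithmic factor.

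\item \emph{Interaction gains at most a quadratic amount, up to a logarithm} (Theorem~\ref{thm:parity}). For $\eps\le1$, $\delta\le1/(100n)$ and any number of rounds, selection requires $\log d=O(\chi\log n)$, and parities can be learned only in dimension $O(\chi\log n)$.
\end{itemize}

If $G$ has maximum degree $\Delta$, then $\Delta+1\le\omega\le\chi\le\Delta^2+1$. On a tree, $\omega=\chi=\Delta+1$, so the whole network emulates no larger a curator than its best hub does. On the other hand, the $k\times k$ rook's graph, which is the gap example of~\cite{GKMW25}, has $\omega=n$. There every central algorithm can be emulated, although each user trusts only $O(\sqrt n)$ others.

\subsection{Technical Overview}

Users at pairwise distance at most two have pairwise intersecting neighborhoods. This is the classical condition for secure computation~\cite{HM00}, and it gives the upper bounds. Our contribution is in the lower bounds.

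In our hard instance one item is held by everybody and all other items are rare. A large neighborhood collectively knows the popular item. We therefore cannot argue, as in the local model, that a user must choose what to reveal without knowing the answer. We view the input as $d$ independent \emph{columns}, each being the set of users who hold an item. We then deform the distribution of columns, without noticeably changing the output, until many items are held by everybody. At that point the planted item cannot be found. There are three ingredients.

\medskip\noindent\emph{(i) Moves.} For two users with disjoint neighborhoods, we may increase the correlation between their entries in a column. The cost is bounded by what the two users leak about that column.

\medskip\noindent\emph{(ii) Decoys.} A user's total leakage over all columns is bounded. Hence it leaks little about a column that its neighborhood cannot tell from many others. Such a decoy need only agree with the true column within distance two of the user. Information from further away can arrive only through leakage in an earlier round.

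\medskip\noindent\emph{(iii) Height.} The decoys must themselves be inserted unnoticed, using decoys of their own. Each step of this recursion passes to a neighborhood in $G^2$, which lowers a clique number. The recursion thus has depth $\omega$, and each level costs a factor $n^{O(r)}$.

\subsection{Related Work}

The closest work is~\cite{GKMW25}. Hirt and Maurer~\cite{HM00} characterized the adversary structures under which every function has a perfectly private protocol. Their impossibility result is for exact computation on worst-case inputs. It does not cover a protocol that may leak a constant amount and may use all $n$ samples to imitate a computation on $\omega+1$ of them.

Lower bounds for selection or parity learning are known in the local model~\cite{KLNRS11,Ull18}, in the shuffle and pan-private models~\cite{CGKM21,CU21}, for non-interactive multi-server protocols~\cite{CY23}, and for algorithms that access the data through private aggregation~\cite{AFN26}. Feldman and Ghazi~\cite{FG17} separate protocols that randomize groups of $k$ samples from those that randomize groups of $k+1$, and Beimel et al.~\cite{BKN20} combine one small curator with local users. Overlapping trusted neighborhoods do not arise in these works.

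We use the rectangle property of transcripts as in~\cite{BNO08,MMP10}, and Parseval's identity as in statistical query lower bounds~\cite{BFJ94}. Our moves are a quantitative relative of the corners lemma of Chor and Kushilevitz~\cite{CK91}. Hiding a subspace in a larger random one, as we do for parities, is familiar from cryptography~\cite{Zha19}.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model and proves a change-of-measure lemma. Section~\ref{sec:exact} gives the exact characterization, and Section~\ref{sec:selection} treats selection and parities. Section~\ref{sec:ml} draws consequences for learning, and Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:prelim}

Let $G$ be a graph on $V=[n]$ with $n\ge2$, and let $N(v)$ and $N[v]$ be the open and closed neighborhoods of $v$. We write $b+v$ and $b-v$ for $b\cup\{v\}$ and $b\setminus\{v\}$. Throughout, $\eps>0$ and $B=e^\eps$.

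\subsection{Differential Privacy Definitions and Tools}

User $v$ has an input $x_v$ from a finite domain $\cX$, and private coins. A protocol has a finite number $r\ge1$ of rounds. In each round every user may send every other user a private message of any finite length, determined by its input, its coins and the messages it received in earlier rounds. At the end all users compute the same output. The \emph{view} of a set of users consists of their inputs and the messages they send and receive.

\begin{definition}[\cite{GKMW25}]
Given $\bt=(t_v)_{v\in V}$, the \emph{honest sets} of $v$ are the members of
\[\cH_v=\{N[v]\setminus T: T\subseteq N(v),\ |T|\le t_v\}.\]
A protocol is \emph{$(\eps,\delta,G,\bt)$-RTGDP} if for every $v$, every $S\in\cH_v$, all inputs $\bx,\bx'$ that differ only at $v$, and every event $O$ on the view of $V\setminus S$, we have $\Pr_{\bx}[O]\le e^\eps\Pr_{\bx'}[O]+\delta$. The case $\bt=\mathbf 0$ is \emph{$(\eps,\delta,G)$-TGDP}.
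\end{definition}

\begin{definition}
The \emph{overlap graph} $K$ joins distinct users $v,w$ if every honest set of $v$ meets every honest set of $w$. We write $\omega$ and $\chi$ for its clique and chromatic numbers, and $N_K(v)$ for its open neighborhoods. Distinct users that are not adjacent in $K$ are \emph{separated}. For $\bt=\mathbf 0$ we have $K=G^2$.
\end{definition}

Cliques are always cliques of $K$, and the empty set counts as one.

Our basic tool replaces a user's input by a default value $\bot\in\cX$ and reweights the execution. Fix an RTGDP protocol, a user $v$, a set $S\in\cH_v$ and a time $t\in\{0,\dots,r\}$. Let $\tau$ list the messages between $S$ and $V\setminus S$ in the first $t$ rounds. For $z\in\cX$, run the users of $S$ on inputs $(z,\bx_{S-v})$ and feed them the incoming messages in $\tau$. Let $A(z)$ be the probability, over their coins, that they send the outgoing messages in $\tau$. Put
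\[
R_v^t(z)=\min\Big\{\frac{A(z)}{A(\bot)},\,B\Big\},\qquad
\Gamma_v^t=\min\Big\{1,\ \frac{B\,A(\bot)}{A(x_v)}\Big\},
\]
with value $0$ if the denominator vanishes. An \emph{outside function} for $(v,S,t)$ is a bounded function of $\bx_{V-v}$, the coins of $V\setminus S$, and $\tau$.

\begin{lemma}[Erasure]\label{lem:erase}
Let $\bx$ be any input, and let $\bx'$ be $\bx$ with $x_v$ replaced by $\bot$.
\begin{enumerate}[(a)]
\item $\E_{\bx}[1-\Gamma_v^t]\le\delta$.
\item $\E_{\bx}[H\,\Gamma_v^t]=\E_{\bx'}[H\,R_v^t(x_v)]$ for every outside function $H$.
\item If $S'\in\cH_w$ is disjoint from $S$ and $t'\le t+1$, then $\Gamma_w^{t'}$ and $R_w^{t'}(z)$, defined using $S'$, are outside functions for $(v,S,t)$. If $S\neq V$ and $t=r$, so is any bounded function of the output.
\end{enumerate}
\end{lemma}

\begin{proof}
Given the coins of $V\setminus S$, the probability of $\tau$ is $A(x_v)\,C$. Here $C\in\{0,1\}$ indicates that $V\setminus S$ behaves consistently with $\tau$, and it does not depend on $x_v$. Hence
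\[\E_{\bx}[1-\Gamma^t_v]=\sum_\tau\big(\Pr\nolimits_{\bx}[\tau]-B\Pr\nolimits_{\bx'}[\tau]\big)_+\le\delta .\]
Both sides of (b) equal the expectation, over those coins, of $\sum_\tau H\,C\min\{A(x_v),BA(\bot)\}$.

For (c), the arguments of an outside function determine everything that the users of $V\setminus S$ receive in the first $t$ rounds, and hence everything they send in the first $t+1$ rounds. The function $A$ for $S'$ at time $t'$ does not depend on the messages that $S'$ receives in round $t'$. Finally, any user outside $S$ can compute the output.
\end{proof}

\section{Emulating a Curator}\label{sec:exact}

\begin{definition}
We say that $(G,\bt)$ \emph{$(\eta,\delta)$-emulates $\eps$-DP curators of size $k$} if, for every $\eps$-DP algorithm $M$ on $k$ records with finite domain and range, there is an $(\eps,\delta,G,\bt)$-RTGDP protocol with the following property. For every distribution $\cD$, its output on $n$ i.i.d.\ samples from $\cD$ is within total variation distance $\eta$ of the output of $M$ on $k$ such samples.
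\end{definition}

\begin{theorem}\label{thm:exact}
The following hold for every $G$, $\bt$ and $\eps>0$.
\begin{enumerate}[(i)]
\item For every $\eta>0$, $(G,\bt)$ $(\eta,0)$-emulates $\eps$-DP curators of size $\omega$, in four rounds.
\item If $\eta+n^3\delta<\frac12\tanh(\eps/2)$, then $(G,\bt)$ does not $(\eta,\delta)$-emulate $\eps$-DP curators of size $\omega+1$, in any number of rounds.
\end{enumerate}
\end{theorem}

\subsection{Algorithm via Cliques}

We combine Maurer's secret sharing protocol~\cite{Mau06} with the following theorem of Ishai and Kushilevitz~\cite{IK02}. For every function $f$ on bit strings of fixed length there is a map $\hat f(y,\rho)$, of total degree at most three over $\F_2$, such that $f(y)$ can be decoded from $\hat f(y,\rho)$, and for uniform $\rho$ the distribution of $\hat f(y,\rho)$ depends only on $f(y)$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
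Mix $M$ with a uniform output, with small weight. All likelihood ratios between neighboring inputs become strictly smaller than $e^\eps$, so we may round all probabilities to dyadic rationals and remain $\eps$-DP. At a cost of $\eta$ we may thus assume that $M$ is a function $f$ of its records and finitely many fair coins.

Let $Q$ be a clique of size $\omega$ and let $\cH=\bigcup_{v\in Q}\cH_v$. Any two members of $\cH$ intersect. To \emph{share} a bit $y$, a user draws uniform bits $(y_S)_{S\in\cH}$ with sum $y$ and sends $y_S$ to all members of $S$. Shared bits can be added locally. To multiply $y$ and $y'$, for each pair $(S,S')$ a fixed member of $S\cap S'$ shares $y_Sy'_{S'}$, and these sharings are added. The protocol is as follows.
\begin{itemize}
\item Each $v\in Q$ shares $x_v$ and a uniform string. The sum of the strings supplies the coins of $M$ and of $\hat f$.
\item The users evaluate $\hat f$ with two rounds of multiplications.
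\item For each $S\in\cH$, one member of $S$ broadcasts the $S$-shares of the result. Everyone decodes.
\end{itemize}

\paragraph{Privacy Analysis.}
Inputs outside $Q$ are not used. Fix $v\in Q$ and $S\in\cH_v$. In a sharing made by a member of $S$, the shares with index other than $S$ are fresh uniform bits. Give all these bits to $V\setminus S$. Before the last round, its view is a function of these bits and its own inputs and coins. The last round is determined by the same data and the value of $\hat f$. Since $v\in S$, the sum of the strings is uniform and independent of that data. So the view is a post-processing of $\bx_{V\setminus S}$ and $M(\bx_Q)$, and is $\eps$-DP in $x_v$.

\paragraph{Utility Analysis.}
The output is $M(\bx_Q)$, and $\bx_Q$ consists of $\omega$ i.i.d.\ samples.
\end{proof}

\subsection{Lower Bound}\label{sec:moves}

Let $\cX$ consist of the subsets of $[d]$, with $\bot=\emptyset$. Under $\cD_0$, each item is present independently with probability $\gamma\le1/n$. For $j\in[d]$, the distribution $\cD_j$ is the same except that $j$ is always present.

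The $j$th \emph{column} of an input is $\{v:j\in x_v\}$. For a distribution $\mu$ on subsets of $V$, let $P_\mu$ be the law of an input with i.i.d.\ columns from $\mu$. Let $P_\mu^j$ be the same law with column $j$ replaced by $V$. Then $n$ samples from $\cD_0$ and from $\cD_j$ have laws $P_{\mu_0}$ and $P^j_{\mu_0}$, where $\mu_0$ includes each user independently with probability $\gamma$. Note that
\begin{equation}\label{eq:base}
\mu_0(Q)\ge\gamma^\omega/4\qquad\text{for every clique }Q .
\end{equation}

\begin{lemma}\label{lem:hide}
Let $p=\mu(V)>0$ and let $j\in[d]$ be uniform. The mixture of the $P^j_\mu$ is within total variation distance $1/(2\sqrt{dp})$ of $P_\mu$. No algorithm finds $j$ from an input drawn from $P_\mu^j$ with probability more than $1/(dp)$.
\end{lemma}

\begin{proof}
The density of $P_\mu^j$ with respect to $P_\mu$ is $1/p$ if column $j$ equals $V$, and $0$ otherwise. The average of these densities has variance at most $1/(dp)$. The probability of finding $j$ is at most $\frac1{dp}\sum_jP_\mu[\text{the guess is }j]$.
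\end{proof}

Fix a protocol and a function $F$ of its output with values in $[0,1]$. Let $\Phi(\mu)$ be the expectation of $F$ under $P_\mu$. We look for a $\mu$ with $\mu(V)$ large such that $\Phi(\mu)\approx\Phi(\mu_0)$ for all protocols and all $F$. Such a bound also compares $P^j_\mu$ with $P^j_{\mu_0}$, because a protocol with column $j$ fixed is a private protocol for $d-1$ items.

Write $\one_b$ for the point mass at $b$. For separated $v,w$ and $b\subseteq V\setminus\{v,w\}$, define the \emph{square}
\[\square_{vw}(b)=\one_{b+v+w}-\one_{b+v}-\one_{b+w}+\one_b .\]
The four sets involved are its \emph{corners}. We will change $\mu$ only by adding squares.

\paragraph{Templates.}
For $v\notin b$ let $\mu_v(b)=\min\{\mu(b),\mu(b+v)\}$. We draw a column from $\mu$ in two steps. First we draw a \emph{template}: the pair $(v,b)$ with probability $2\mu_v(b)/n$, or the set $c$ with probability $\mu(c)-\frac1n\sum_{v\in V}\mu_v(c-v)\ge0$. Template $c$ gives the column $c$. Template $(v,b)$ gives $b$ or $b+v$ according to a fair coin.

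Given all templates, the inputs are independent. The input $x_v$ is uniform on a subcube, whose set $J_v$ of free coordinates consists of the columns with a template of the form $(v,\cdot)$.

\paragraph{Leakage.}
Fix an honest set of $v$ and define
\[a^t_{vj}=\E_z\big[R_v^t(z+j)-R^t_v(z)\big],\]
where $z$ is a fresh sample of $x_v-j$ given the templates of the columns other than $j$. We have $|a^t_{vj}|\le B$. For $j\in J_v$, the number $a^t_{vj}/2$ is a degree-one Fourier coefficient of $R_v^t$ on the subcube. Since $R^t_v$ has variance at most $B^2/4$, Parseval's identity gives, pointwise,
\begin{equation}\label{eq:parseval}
\sum_{j\in J_v}(a^t_{vj})^2\le B^2 .
\end{equation}

Let $\E_{j,b,Z}$ denote expectation in the following experiment. Column $j$ is $b$, the other columns are drawn through templates, the inputs of the users in $Z$ are then replaced by $\bot$, and the protocol is run. Let $w\notin b\cup Z$, and let $H$ be an outside function for $w$ at time $t$ that may also depend on the templates. Applying Lemma~\ref{lem:erase}(b) and averaging over $x_w-j$, which is independent of the other inputs given the templates, gives
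\begin{equation}\label{eq:diff}
\E_{j,b+w,Z}[H\,\Gamma_w^t]-\E_{j,b,Z}[H\,\Gamma^t_w]=\E_{j,b,Z+w}[H\,a^t_{wj}].
\end{equation}
Now let $Z$ contain each user independently with probability $1/n$. For $v\notin b$ define the \emph{leakage}
\[L^t_v(b)=\sum_{j=1}^d\E_Z\,\E_{j,b,Z+v}\big[(a^t_{vj})^2\big].\]
It depends on $\mu$. Once $x_v$ is erased, a column with template $(v,b)$ is simply $b$. Taking the expectation of~\eqref{eq:parseval} therefore gives the \emph{budget}
\begin{equation}\label{eq:budget}
\sum_{b\not\ni v}\mu_v(b)\,L_v^t(b)\le nB^2/2 .
\end{equation}

\begin{lemma}[Moves]\label{lem:move}
Let $v,w$ be separated, and define their leakages using disjoint honest sets. Let $\nu=\sum_b\alpha(b)\,\square_{vw}(b)$ with $\alpha\ge0$, and suppose that $\mu$ and $\mu+\nu$ are distributions. Then
\[|\Phi(\mu+\nu)-\Phi(\mu)|\le2\delta+\sup\ \sum_b\alpha(b)\cdot2n\big(L^r_v(b)+L^r_w(b)\big),\]
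where the supremum is over the distributions on the segment from $\mu$ to $\mu+\nu$.
\end{lemma}

\begin{proof}
Let $\Psi(\mu)$ be the expectation of $F\,\Gamma^r_v\Gamma^r_w$ under $P_\mu$. By Lemma~\ref{lem:erase}(a), $0\le\Phi-\Psi\le2\delta$. The function $\Psi$ is a polynomial in $\mu$. Its derivative in the direction $\square_{vw}(b)$ is the sum over $j$ of
\[\big(\E_{j,b+v+w,\emptyset}-\E_{j,b+v,\emptyset}-\E_{j,b+w,\emptyset}+\E_{j,b,\emptyset}\big)[F\,\Gamma^r_v\Gamma^r_w].\]
Apply~\eqref{eq:diff} to $w$ with $H=F\Gamma_v^r$, and then to $v$ with $H=Fa^r_{wj}$. Both steps are allowed by Lemma~\ref{lem:erase}(c). The term becomes $\E_{j,b,\{v,w\}}[F\,a^r_{vj}a^r_{wj}]$.

Now $|a^r_{vj}a^r_{wj}|\le\frac12((a^r_{vj})^2+(a^r_{wj})^2)$. Each of $Z+v$ and $Z+w$ equals $\{v,w\}$ with probability $\frac1n(1-\frac1n)^{n-2}\ge\frac1{4n}$. So the derivative is at most $2n(L^r_v(b)+L^r_w(b))$ in absolute value. Integrate along the segment.
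\end{proof}

We call such a change of $\mu$ a \emph{move}, and the bound in Lemma~\ref{lem:move} its \emph{cost}.

\begin{lemma}\label{lem:flood1}
Suppose $\mu_0(Q)\ge q$ for all cliques $Q$, and let $0<\xi\le1/(2n)$. There is a distribution $\mu^*$ with $\mu^*(V)\ge q\xi^n$ such that, for every $d$, every $(\eps,\delta,G,\bt)$-RTGDP protocol and every $F$,
\[|\Phi(\mu^*)-\Phi(\mu_0)|\le n^3\delta+2n^5B^2\xi .\]
\end{lemma}

\begin{proof}
Assign to each non-clique $c$ a separated pair inside it. We run stages $k=2,\dots,n$. In stage $k$ we make one move for each separated pair $\{v,w\}$. It adds $q\xi^k\,\square_{vw}(c-v-w)$ for every set $c$ of size $k$ assigned to that pair.

A set $b$ has mass at least $q\xi^{|b|}$ from the start if it is a clique, and after stage $|b|$ otherwise. It loses mass only in stage $|b|+1$, and at most $nq\xi^{|b|+1}$ in total. So all masses stay nonnegative, $V$ ends with mass at least $q\xi^n$, and throughout stage $k$ every set of size less than $k$ has mass at least $q\xi^{k-1}/2$.

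In each move we therefore have $\alpha(b)\le2\xi\min\{\mu_v(b),\mu_w(b)\}$. By~\eqref{eq:budget} its cost is at most $2\delta+4n^2B^2\xi$. There are at most $n^3/2$ moves.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
Let $d=\lceil\gamma^{-\omega-1/2}\rceil$. The curator computes the bit that says whether its $\omega+1$ sets have a common item, and flips it with probability $1/(1+e^\eps)$. Before flipping, the bit is $1$ under every $\cD_j$, and it is $1$ with probability at most $d\gamma^{\omega+1}$ under $\cD_0$. Hence an emulating protocol is more likely to output $1$ under each $\cD_j$ than under $\cD_0$, by at least
\[(1-d\gamma^{\omega+1})\tanh(\eps/2)-2\eta .\]
By~\eqref{eq:base} and Lemmas~\ref{lem:hide} and~\ref{lem:flood1}, the average of this difference over $j$ is at most
\[2n^3\delta+4n^5B^2\xi+(d\gamma^\omega\xi^n)^{-1/2}.\]
Letting $\gamma\to0$ and then $\xi\to0$ gives $\tanh(\eps/2)\le2\eta+2n^3\delta$, a contradiction.
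\end{proof}

\section{Selection}\label{sec:selection}

In the \emph{selection} problem, the inputs are i.i.d.\ samples from an unknown distribution on subsets of $[d]$. The goal is to output, with probability at least $2/3$, an item whose probability of being present is within $1/4$ of the largest. In this section $\bt=\mathbf 0$, so each user has one honest set and $K=G^2$.

\begin{theorem}\label{thm:selection}
There is an absolute constant $C$ such that the following hold for every $G$ and $\eps\le1$.
\begin{enumerate}[(i)]
\item If $\log d\le\eps\omega/C$, then a four-round $(\eps,0,G)$-TGDP protocol solves selection.
\item If $d\ge n^{80r\omega}$ and $\delta\le n^{-50r}$, then no $r$-round $(\eps,\delta,G)$-TGDP protocol solves selection.
\end{enumerate}
\end{theorem}

The exponential mechanism solves selection with probability $0.9$ from $O(\log(d)/\eps)$ samples~\cite{MT07,KLNRS11}, so (i) follows from Theorem~\ref{thm:exact}(i). For (ii), Lemma~\ref{lem:flood1} is too weak: its $n$ stages need $d$ to be exponential in $n$. We will replace them by $\omega$ levels.

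\subsection{Lower Bound via the Clique Number}

Fix an $r$-round protocol as in Theorem~\ref{thm:selection}(ii), and put $\Lambda=n^{10r}\ge1024$. Then $\delta\le\Lambda^{-5}$ and $B^2\le n^3$. Define
\[
L_v(b)=\sum_{t=1}^rL^t_v(b),\qquad
\Lbad_v(b)=\sum_{t=1}^r\sum_{w}\sum_{j=1}^d\E_Z\,\E_{j,b,Z+v}\big[(a^t_{vj})^2(1-\Gamma_w^{t-1})\big],
\]
where $w$ ranges over the users separated from $v$. Multiplying~\eqref{eq:parseval} by $1-\Gamma_w^{t-1}$ before taking expectations gains a factor $\delta$ in~\eqref{eq:budget}, by Lemma~\ref{lem:erase}(a). Since $rn^6\le\Lambda/8$, we get
\begin{equation}\label{eq:budget2}
\sum_v\sum_{b\not\ni v}\mu_v(b)L_v(b)\le\frac{\Lambda}{16},\qquad
\sum_v\sum_{b\not\ni v}\mu_v(b)\Lbad_v(b)\le\frac{\Lambda\delta}{16}.
\end{equation}

The next lemma says that a distant user can raise the leakage of $v$ only by having leaked earlier.

\begin{lemma}\label{lem:causal}
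If $v,w\notin b$ are separated and $t\ge1$, then
\[L^t_v(b+w)\le\Big(1+\frac1n\Big)L^t_v(b)+\frac{n^6}{4}L^{t-1}_w(b)+\Lbad_v(b+w).\]
\end{lemma}

\begin{proof}
Fix $j$ and $Z$, and let $H=(a^t_{vj})^2$. If $w\in Z$, the experiments for $b+w$ and for $b$ coincide. Suppose $w\notin Z$. By Lemma~\ref{lem:erase}(c), $H$ is an outside function for $w$ at time $t-1$. So~\eqref{eq:diff} gives
\[
\E_{j,b+w,Z+v}[H]-\E_{j,b,Z+v}[H]\le\E_{j,b,Z+v+w}[H\,a^{t-1}_{wj}]+\E_{j,b+w,Z+v}[H(1-\Gamma_w^{t-1})].
\]
After summing over $j$ and averaging over $Z$, the last term contributes at most $\Lbad_v(b+w)$. For the other term, use
\[H\,|a^{t-1}_{wj}|\le B\,|a^t_{vj}|\,|a^{t-1}_{wj}|\le\frac1{n^2}(a^t_{vj})^2+\frac{n^2B^2}4(a^{t-1}_{wj})^2 .\]
Every nonnegative $\psi$ and every user $u$ satisfy $\E_Z\psi(Z+u)\le n\,\E_Z\psi(Z)$. Taking $u=w$ for the first summand and $u=v$ for the second bounds their contributions by $\frac1nL^t_v(b)$ and $\frac{n^3B^2}4L^{t-1}_w(b)$.
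\end{proof}

\paragraph{Height.}
For $c\subseteq V$, let $c^\circ$ be the set of members of $c$ that are separated from some member of $c$. The \emph{height} $h(c)\le\omega$ is the size of the largest clique in $c^\circ$. It vanishes exactly on cliques, and it is monotone under inclusion. Moreover,
\begin{equation}\label{eq:height}
v\in c^\circ\ \text{ and }\ b\subseteq c\cap N_K(v)\quad\Longrightarrow\quad h(b)\le h(b+v)<h(c).
\end{equation}
Indeed, $(b+v)^\circ\subseteq c^\circ\cap N_K(v)$, and any clique in this set extends by $v$ to a clique in $c^\circ$.

We now show how to create mass at $c$ at the expense of few sets of smaller height.

\begin{lemma}\label{lem:cert}
For each non-clique $c$ there are a signed measure $\nu_c$ and families $\Low(c)$ and $\In(c)$, each of at most $\Lambda$ subsets of $c$, that depend only on $K$, $r$ and $c$ and satisfy the following.
\begin{enumerate}[(a)]
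\item $\nu_c$ is a sum of squares, at most one for each separated pair, with all corners in $\In(c)$.
\item All members of $\Low(c)$ have height less than $h(c)$. Also $\nu_c\ge\one_c-\sum_{b\in\Low(c)}\one_b$ and $\|\nu_c\|_1\le2n+2$.
\item For each square $\square_{vw}(b)$ of $\nu_c$ and every $\mu$,
\[2n\big(L^r_v(b)+L^r_w(b)\big)\le\Lambda\sum_{(u,f):\ f,f+u\in\Low(c)}L_u(f)\ +\ \Lambda\sum_{(u,f):\ f,f+u\in\In(c)}\Lbad_u(f),\]
where both sums are over pairs with $u\notin f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $(v,b)$ \emph{admissible} if $v\in c^\circ$ and $b\subseteq c-v$. For such a pair, let $b_0=b\cap N_K(v)$, list the other members of $b$ as $w_1,\dots,w_m$, and put $b_i=b_0\cup\{w_1,\dots,w_i\}$. Here $m\le n-1$. Each $w_i$ is separated from $v$, so $(v,b_{i-1})$ and $(w_i,b_{i-1})$ are admissible. Telescoping gives
\begin{equation}\label{eq:tele}
\one_{b+v}-\one_b=\one_{b_0+v}-\one_{b_0}+\sum_{i=1}^m\square_{vw_i}(b_{i-1}).
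\end{equation}
Applying Lemma~\ref{lem:causal} $m$ times and using $(1+1/n)^m\le3$ gives
\begin{equation}\label{eq:expand}
L^t_v(b)\le3L_v(b_0)+3\sum_{i=1}^m\Lbad_v(b_i)+n^6\sum_{i=1}^mL^{t-1}_{w_i}(b_{i-1}).
\end{equation}

List $c^\circ$ as $v_1,v_2,\dots$, and let $c_k=(c\setminus c^\circ)\cup\{v_1,\dots,v_k\}$. Apply~\eqref{eq:tele} to each pair $(v_k,c_{k-1})$, and let $\nu_c$ be the sum of all the squares that appear. A separated pair $\{v_{k'},v_k\}$ with $k'<k$ appears only at step $k$, and only once. With $f_k=c_{k-1}\cap N_K(v_k)$ we have
\[\nu_c=\one_c-\one_{c_0}-\sum_k(\one_{f_k+v_k}-\one_{f_k}).\]
The sets $c_0$ and $f_k+v_k$ are distinct. The first is a clique, and the others have height less than $h(c)$ by~\eqref{eq:height}. Put them in $\Low(c)$, and put all corners in $\In(c)$.

For each square $\square_{vw}(b)$ of $\nu_c$, expand $L^r_v(b)$ and $L^r_w(b)$ recursively by~\eqref{eq:expand}. The recursion ends at $t=0$, where $R^0_u$ is constant and the leakage vanishes. At each use of~\eqref{eq:expand}, put $b_0$ and $b_0+v$ in $\Low(c)$, as~\eqref{eq:height} permits, and put all $b_i$ and $b_i+v$ with $i\ge1$ in $\In(c)$.

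Each of the two recursions uses~\eqref{eq:expand} at most $n^r$ times. Each use produces distinct terms $L_u(f)$ and $\Lbad_u(f)$, with coefficients at most $3n^{6(r-1)}$. So the total coefficient of any term is at most $2n\cdot2n^r\cdot3n^{6(r-1)}\le\Lambda$, which gives (c). There are at most $n^2/2$ squares, so each family has at most $2n^{r+3}+2n^2\le\Lambda$ members.
\end{proof}

The bad terms in (c) involve sets that may be as high as $c$. We therefore cannot insert one height at a time. Instead we grow all the masses together, in fixed proportions.

\begin{lemma}\label{lem:flood2}
Suppose $\mu_0(Q)\ge\Lambda^{-\omega}$ for all cliques $Q$. There is a distribution $\mu^*$ with $\mu^*(V)\ge\Lambda^{-7\omega}/2$ such that $|\Phi(\mu^*)-\Phi(\mu_0)|\le0.01$ for every $d\le\Lambda^{7\omega+1}$, every $r$-round $(\eps,\delta,G)$-TGDP protocol with $\eps\le1$ and $\delta\le\Lambda^{-5}$, and every $F$.
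\end{lemma}

\begin{proof}
Sums over $c$ below range over non-cliques.

\emph{Weights.} Put $\lambda(V)=1$. For $b\ne V$, define by downward induction on $|b|$
\[\lambda(b)=\Lambda^4\sum_{c:\ b\in\Low(c)}\lambda(c)\ +\ \frac1{2\Lambda}\sum_{c\ne b:\ b\in\In(c)}\lambda(c).\]
Then every set $b$ satisfies
\begin{equation}\label{eq:weights}
\sum_{c:\ b\in\Low(c)}\lambda(c)\le\Lambda^{-4}\lambda(b),\qquad\sum_{c:\ b\in\In(c)}\lambda(c)\le3\Lambda\,\lambda(b).
\end{equation}
Let $W_k$ be the total weight of the sets of height at least $k$. Such a set can lie in $\Low(c)$ only if $h(c)\ge k+1$, and in $\In(c)$ only if $h(c)\ge k$. Hence $W_k\le1+\Lambda^5W_{k+1}+W_k/2$. Since $W_{\omega+1}=0$, we get $W_0\le2(4\Lambda^5)^\omega\le\Lambda^{6\omega}$.

\emph{The path.} Let $\nu=\sum_c\lambda(c)\nu_c$, and let $\mu^{(s)}=\mu_0+s\nu$ for $0\le s\le s_1:=\Lambda^{-7\omega}$. By Lemma~\ref{lem:cert}(b) and~\eqref{eq:weights}, a non-clique $b$ has $\nu(b)\ge\lambda(b)/2$. A clique $b$ has $\nu(b)\ge-\lambda(b)/2$ and $\mu_0(b)\ge\Lambda^{-\omega}\ge s\lambda(b)$. In both cases
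\[\mu^{(s)}(b)\ge s\lambda(b)/2 .\]
So $\mu^{(s)}$ is a distribution, and $\mu^*=\mu^{(s_1)}$ has the required mass at $V$.

\emph{The start.} Let $s_0=\Lambda^{-13\omega-2}$. The total variation distance between $P_{\mu_0}$ and $P_{\mu^{(s_0)}}$ is at most $d\,s_0W_0(n+1)\le(n+1)/\Lambda$.

\emph{One step.} Let $s<s'\le\min\{s_1,(1+\Lambda^{-2})s\}$. We pass from $\mu^{(s)}$ to $\mu^{(s')}$ by one move for each separated pair, which adds all the squares of $(s'-s)\nu$ belonging to that pair. By Lemma~\ref{lem:cert}(a) and~\eqref{eq:weights}, during these moves the mass of $b$ changes by at most $s\Lambda^{-2}\cdot n^2\cdot3\Lambda\lambda(b)\le s\lambda(b)/4$. So every intermediate measure $\mu$ is a distribution with $\mu\ge s\lambda/4$. Using~\eqref{eq:weights} again, for all $u\notin f$,
\[
\sum_{c:\ f,f+u\in\Low(c)}\lambda(c)\le\frac{4\mu_u(f)}{s\Lambda^4},\qquad
\sum_{c:\ f,f+u\in\In(c)}\lambda(c)\le\frac{12\Lambda\,\mu_u(f)}{s}.
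\]
Each $c$ contributes at most one square to a move, with coefficient at most $s\Lambda^{-2}\lambda(c)$. By Lemma~\ref{lem:move}, Lemma~\ref{lem:cert}(c) and~\eqref{eq:budget2}, a move costs at most
\[
2\delta+s\Lambda^{-2}\cdot\Lambda\Big(\frac4{s\Lambda^4}\cdot\frac\Lambda{16}+\frac{12\Lambda}s\cdot\frac{\Lambda\delta}{16}\Big)\le\frac1{4\Lambda^4}+\Lambda\delta\le\frac2{\Lambda^4}.
\]

\emph{The total.} We have $\ln(s_1/s_0)=(6\omega+2)\ln\Lambda\le80rn^2\le\Lambda/2$. Hence at most $\Lambda^3$ steps lead from $s_0$ to $s_1$, each with at most $n^2/2$ moves. Altogether $\Phi$ changes by at most $(n^2+n+1)/\Lambda<0.01$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:selection}(ii)]
Items that nobody holds can be added freely, so we may take $d=\Lambda^{7\omega+1}\le n^{80r\omega}$. Use $\cD_j$ with $\gamma=1/n$ and uniform $j$. The only correct answer is $j$. By~\eqref{eq:base}, Lemma~\ref{lem:flood2} applies. For each $j$, apply it to the protocol with column $j$ fixed to $V$, with $F$ the indicator that the output is $j$. Then apply Lemma~\ref{lem:hide} to $\mu^*$. This gives
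\begin{equation}\label{eq:success}
\Pr[\text{the output is }j]\le0.01+2/\Lambda<0.02,
\end{equation}
which is less than $2/3$.
\end{proof}

\subsection{Lower Bound for Any Number of Rounds}

For a subspace $W\subseteq\F_2^\ell$, let $\cU_W$ be the uniform distribution on $W^\perp$.

\begin{theorem}\label{thm:parity}
Let $\delta\le1/(100n)$, $g=\lceil2\log_2(400\,ne^\eps)\rceil$ and $\ell\ge1+g\chi$. Let $s$ be a uniform nonzero vector in $\F_2^\ell$, and let the inputs be i.i.d.\ from $\cU_{\{0,s\}}$. Every $(\eps,\delta,G)$-TGDP protocol, with any number of rounds, outputs $s$ with probability at most $0.04$.
\end{theorem}

A sample $y$ can be turned into the set $\{s'\ne0:\langle s',y\rangle=0\}$. This set always contains $s$, and it contains any other item with probability $1/2$. So the theorem also rules out selection for $d\ge2^{1+g\chi}$. If $G$ has degeneracy $k$ and maximum degree $\Delta$, greedy coloring gives $\chi\le2k\Delta+1$. For bounded degeneracy and constant $\eps$, the bound therefore matches Theorem~\ref{thm:selection}(i) up to a factor $O(\log n)$ in $\log d$.

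\begin{proof}
If $N[v]=V$ for some $v$, then $\chi=n$. The $n$ samples then leave at least $2^{g}-1$ equally likely candidates for $s$, and we are done. So assume $N[v]\ne V$ for all $v$.

\emph{Switching one independent set.} Let $I$ be an independent set of $K$, and fix the inputs outside $I$. Fix subspaces $X\subset Y$. Let $W$ be uniform among the subspaces between $X$ and $Y$ of a given dimension, at most $\dim Y-g$. We claim that switching the inputs of $I$ from i.i.d.\ $\cU_X$ to i.i.d.\ $\cU_W$ changes the law of the output by at most
\begin{equation}\label{eq:switch}
|I|\,(\delta+2B\,2^{-g/2})
\end{equation}
in total variation distance, on average over $W$.

Write $R_v(\cD)=\E_{z\sim\cD}R^r_v(z)$, and let $\E_\bot$ refer to the execution in which all inputs of $I$ are $\bot$. The honest sets of the users of $I$ are disjoint. Erasing them one at a time by Lemma~\ref{lem:erase} gives $\E_{\cD}[F\prod_{v\in I}\Gamma^r_v]=\E_\bot[F\prod_{v\in I}R_v(\cD)]$. Nonnegative numbers satisfy $\prod_vy_v-\prod_vy'_v\le\sum_v|y_v-y'_v|\prod_{u\ne v}y_u$. So for every $F$ with values in $[0,1]$,
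\[
\E_{\cU_X}F-\E_{\cU_W}F\le|I|\delta+\sum_{v\in I}\E_\bot\Big[|R_v(\cU_W)-R_v(\cU_X)|\prod_{u\in I-v}R_u(\cU_X)\Big].
\]
The last product does not depend on $W$, and its expectation is at most $1$, again by Lemma~\ref{lem:erase}. It thus suffices to show that $\E_W|R(\cU_W)-R(\cU_X)|\le2B2^{-g/2}$ for every $R:\F_2^\ell\to[0,B]$.

Expand $R$ on $X^\perp$ in characters, which are indexed by $\F_2^\ell/X$. Then
\[R(\cU_W)-R(\cU_X)=\sum_{0\ne\sigma\in W/X}\hat R(\sigma).\]
Each nonzero $\sigma\in Y/X$ lies in $W/X$ with the same probability $p\le2^{-g}$. Any two distinct ones both do with the same probability $p_2$, and $p_2\le p^2$ because $|W/X|$ is fixed. Put $\Sigma=\sum_{0\neq\sigma\in Y/X}\hat R(\sigma)=R(\cU_Y)-R(\cU_X)$, so that $|\Sigma|\le B$. The second moment of the difference is
\[(p-p_2)\sum_{0\ne\sigma\in Y/X}\hat R(\sigma)^2+p_2\Sigma^2\le2pB^2 .\]
This proves~\eqref{eq:switch}.

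\emph{The hybrids.} Let $I_1,\dots,I_\chi$ be the color classes of $K$. Take a uniform flag $W_1\subset\dots\subset W_\chi$ with $W_1=\{0,s\}$ and $\dim W_i=1+(i-1)g$, and put $W_{\chi+1}=\F_2^\ell$. Initially all classes sample from $\cU_{W_1}$.

For $i=\chi,\dots,2$, switch $I_i$ from $\cU_{W_1}$ to $\cU_{W_i}$. At this point the other classes depend only on $W_1$ and $W_{i+1},\dots,W_\chi$. Given these, $W_i$ is uniform between $W_1$ and $W_{i+1}$, so~\eqref{eq:switch} applies.

Next, for $i=1,\dots,\chi$, switch $I_i$ from $\cU_{W_i}$ to $\cU_{\{0\}}$. Now the other classes depend only on $W_{i+1},\dots,W_\chi$, so~\eqref{eq:switch} applies with $X=\{0\}$ and $Y=W_{i+1}$.

The expected total distance is at most $2n(\delta+2B2^{-g/2})\le0.03$. In the last hybrid the inputs are independent of $s$, and the output equals $s$ with probability at most $1/(2^\ell-1)<0.01$.
\end{proof}

\section{Machine Learning with Trust Graph DP}\label{sec:ml}

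A curator can learn any finite class from a number of samples logarithmic in its size~\cite{KLNRS11}. Our results say how far this extends to a trust graph in which each user holds one labeled example. Here learning means reaching excess error at most $1/5$ with probability at least $2/3$, and the learner may be improper.

\begin{corollary}
There is an absolute constant $C$ such that the following hold for every $G$ and $\eps\le1$.
\begin{enumerate}[(i)]
\item Every class of at most $2^{\eps\omega/C}$ binary hypotheses is agnostically learnable by a four-round $(\eps,0,G)$-TGDP protocol.
\item If $d\ge n^{80r\omega}$ and $\delta\le n^{-50r}$, no $r$-round $(\eps,\delta,G)$-TGDP protocol learns the $d$ coordinate functions on $\{0,1\}^d$, even from noiseless uniform examples.
\item If $m\ge C\chi\log n$ and $\delta\le1/(100n)$, no $(\eps,\delta,G)$-TGDP protocol learns parities on $\{0,1\}^m$, even from noiseless uniform examples.
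\end{enumerate}
\end{corollary}

\begin{proof}
For (i), emulate the exponential mechanism by Theorem~\ref{thm:exact}(i).

For (ii), extra uniform coordinates can be added locally, so take $d=\Lambda^{7\omega+1}$. A user with a sample from $\cD_j$, where $\gamma=1/n$, adds items independently so that each item other than $j$ is present with probability $1/2$. It then takes, with equal probability, this set with label $1$ or its complement with label $0$. The result is a uniform example labeled by coordinate $j$. Such local preprocessing preserves TGDP.

A $\pm1$-valued hypothesis with error at most $1/5$ has correlation at least $3/5$ with coordinate $j$. By Parseval's identity at most two coordinates have this property. Either always reporting the first of them, or always reporting the second, finds $j$ with probability at least $1/3$. This contradicts~\eqref{eq:success}.

For (iii), a uniform labeled example of a parity is a sample from $\cU_{\{0,s\}}$ for some $s\in\F_2^{m+1}$ with last coordinate $1$. These are at least half of the nonzero vectors. A hypothesis with error at most $1/5$ determines the parity, so a learner would find a uniform $s$ with probability at least $1/3$. This contradicts Theorem~\ref{thm:parity}.
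\end{proof}

\section{Conclusion and Future Directions}\label{sec:conc}

For small $\delta$, the largest size at which a trust graph can emulate every curator is the clique number of its overlap graph. For protocols with few rounds, the same number determines how many items can be handled in selection, up to a polylogarithmic factor in the exponent.

We have not removed the factor $r$ from Theorem~\ref{thm:selection}. For unrestricted interaction and constant $\eps$, we only place the threshold for $\log d$ between $\Omega(\omega)$ and $O(\chi\log n)$. The loss comes from iterating Lemma~\ref{lem:causal}, and we do not know whether any protocol can exploit it. It is also open whether the clique number governs parity learning, and which parameter governs selection in the robust model.

\end{document}
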